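\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cA}{\mathcal{A}}

\title{The price of near-minimal eigenvalue conditions for empirical correlation-adaptive priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian linear regression with known variance, priors centered at least squares estimates recover an $s$-sparse vector at the rate $s\log p/\{n\ell(k)\}$. Here $\ell(k)$ is the smallest sparse eigenvalue of order $k$, and $k/s$ is a constant larger than two, although identifiability needs only $k=2s$. We determine the cost of closing this gap when $s$ is unknown. At order $2s+m$, there are designs on which the posterior concentration rate is inflated by a factor of order $s/(m+1)$, however the weights and Gaussian prior covariances of the full-rank models depend on the design. This holds for $s\ge32(m+1)$, $n\ge11s$ and large $p\ge s^4$, and the factor is attained. Such designs must be severely ill-conditioned, since a design-dependent prior keeps the factor logarithmic in $1/\ell(2s+m)$. For the empirical correlation-adaptive prior with size penalty $p^{-a|S|}$, we show that the posterior can overshoot the true dimension by any factor below $1+1/a$, even with bounded sparse eigenvalues. In contrast, for every design and bounded parameter set, some prior that does not use the response attains the rate at order exactly $2s$ with an absolute constant.
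\end{abstract}

\section{Introduction}
\label{s:intro}

Suppose that we observe
\[ Y=X\beta^\star+Z,\qquad Z\sim\N(0,\Id_n), \]
where $X$ is a fixed $n\times p$ matrix whose columns have length $\sqrt n$. The vector $\beta^\star$ has an unknown support $S^\star$ of unknown size $s^\star$. How well it can be estimated depends on the sparse eigenvalues
\[ \ell(k)=\min\{n^{-1}\|Xv\|^2:\ \|v\|=1,\ \|v\|_0\le k\}. \]
The $s^\star$-sparse vectors are identifiable exactly when $\ell(2s^\star)>0$. If $s^\star$ is known, best subset selection has squared error at most a constant times $s^\star\log p/\{n\ell(2s^\star)\}$; see \citet{rwy} and \citet{verzelen}.

The standard guarantees for posteriors that adapt to $s^\star$ ask for more. \citet{csv}, \citet{mmw} and \citet{gvz} all use an order that exceeds $2s^\star$ by a multiple of $s^\star$. The dependence on this multiple is most explicit in \citet{acl}. For exponential weights they work at order $(2+\epsilon)s^\star$, their squared error bound for the posterior mode carries a factor $1/\epsilon$, and they note that $\epsilon=0$ is possible when $s^\star$ is known. \citet{lybm} let the weight of a model depend on the collinearity of its columns. Their empirical correlation-adaptive prior (ECAP) comes with a bound $\rho s^\star$ on the posterior dimension and an estimation rate at order $(\rho+1)s^\star$, for $\rho$ above an explicit $\rho_0>1$. Their proposal raises a question. If a prior may inspect the design, can it penalize the troublesome models and dispense with the extra columns?

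We show that it cannot do so for free, as long as it is centered at least squares estimates in the way that ECAP is. At order $2s^\star+m$, the best such prior loses a factor of order $s^\star/(m+1)$ on the worst design, when $m$ is at most a small multiple of $s^\star$ and $n,p$ are large enough relative to $s^\star$. So a factor $1/\epsilon$ at order $(2+\epsilon)s^\star$ is unavoidable for these posteriors, and at order $2s^\star$ their rate is quadratic in the sparsity. We know of no earlier lower bound for this trade-off. Negative results of other kinds concern particular priors in the sequence model \citep{cv}, or adaptation under losses that differ from the one induced by the likelihood \citep{hrs}. One ingredient of our examples is familiar from \citet{george}: many nearly equivalent models can together collect too much prior mass. His remedy is to dilute their weights. We defeat every such remedy with a chain of designs blocks, in which the redundant models at one link are the candidates for the true model at the next.

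Section~\ref{s:model} defines the class of priors and describes a single link of the chain. Section~\ref{s:results} states the results: a limit on the constant $\rho_0$, the general lower bound, a matching upper bound, and a prior outside the class that pays no price. All proofs are in the Appendix.

\section{Model specification}
\label{s:model}

\subsection{The prior}

For a configuration $S\subseteq\{1,\ldots,p\}$, let $X_S$ be the corresponding submatrix and $P_S$ the projection onto its span. If $X_S$ has full column rank, let $\hat\beta_S$ be the least squares estimate. By an \emph{empirical prior} we mean
\begin{equation}
\label{eq:prior}
S\sim\pi,\qquad (\beta_S\mid S)\sim\N(\phi\hat\beta_S,\Omega_S),\qquad \beta_{S^c}=0.
\end{equation}
Here $\pi$ is any distribution on the configurations of full column rank, and the $\Omega_S$ are any positive semidefinite matrices. Both may depend on all of $X$, but not on $Y$ or $\beta^\star$. The basic case is $\phi=1$. To cover Assumption~2 of \citet{lybm}, our lower bounds also allow any nonrandom $\phi\in[0,1]$, possibly depending on $\beta^\star$, such that
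\begin{equation}
\label{eq:phi}
1-\phi\le C_\phi\, s^\star/(n\|\beta^\star\|)
\end{equation}
for a fixed constant $C_\phi$.

ECAP is the following member of this class. The size $k=|S|$ has prior proportional to $c^{-k}p^{-ak}$ on $\{0,\ldots,\mathrm{rank}(X)\}$. With $G_S=X_S^\top X_S$ and $\kappa(S)$ its condition number,
\[ \pi(S\mid |S|=k)\propto\det(G_S)^{-\lambda/(2k)}\,1\{\kappa(S)<Cp^r\},\qquad
\Omega_S=g\,\frac{\tr(G_S^{-1})}{\tr(G_S^{\lambda})}\,G_S^{\lambda}. \]
The hyperparameters $a,c,C,r,g>0$ and $\lambda\in\RR$ are fixed, as they are in the theory of \citet{lybm}. The class also contains the prior of \citet{mmw}. Taking $\Omega_S=0$ gives exponential weights over full-rank configurations, with an arbitrary prior.

\subsection{The posterior distribution}

Let $\Pi^n$ be the posterior obtained from \eqref{eq:prior} and the likelihood raised to a fixed power $\alpha\in(0,1]$. Put $\Sigma_S=X_S\Omega_SX_S^\top$ and
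\[ w(S)=\pi(S)\det(\Id+\alpha\Sigma_S)^{-1/2}. \]
Normal conjugacy gives the marginal posterior
\begin{equation}
\label{eq:post}
\pi^n(S)\propto w(S)\,\chi_S\,e^{-\frac\alpha2\|Y-P_SY\|^2},\qquad
e^{-\frac12(1-\phi)^2\|P_SY\|^2}\le\chi_S\le1,
\end{equation}
where $\log\chi_S=-\frac\alpha2(1-\phi)^2\,Y^\top P_S(\Id+\alpha\Sigma_S)^{-1}P_SY$. Given $S$, the posterior of $X\beta$ is normal, with
\begin{equation}
\label{eq:cond}
\text{mean}=\{\Id-(1-\phi)(\Id+\alpha\Sigma_S)^{-1}\}P_SY,\qquad
\text{cov}=\Sigma_S(\Id+\alpha\Sigma_S)^{-1}.
\end{equation}
The mean has length at most $\|P_SY\|$, and the covariance is at most $P_S/\alpha$.

\subsection{A motivating example}
\label{ss:example}

Fix integers $2\le s<d$ and a small $\eta>0$, and write $\RR^n=\RR^s\oplus\RR^d\oplus\RR^{n-s-d}$. Let $e_1,\ldots,e_s$ and $u_1,\ldots,u_d$ be the standard bases of the first two summands, and put $\bar e=s^{-1}\sum_ie_i$ and $y=d^{-1/2}\sum_bu_b$. Let the $f_l$ be nearly orthogonal unit vectors in the third summand. Split $\{s+1,\ldots,p\}$ into $d$ groups whose sizes differ by at most one. Before rescaling to length $\sqrt n$, the columns are
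\begin{equation}
\label{eq:example}
x_i=e_i-\bar e+\eta s^{-1/2}y\quad(i\le s),\qquad x_l=u_b+\eta f_l\quad(l\text{ in group }b).
\end{equation}

Equal coefficients on $S^\star=\{1,\ldots,s\}$ produce a multiple of $y$. So does, up to a relative error of order $\eta$, any \emph{transversal}, meaning a choice of one column from each group. This near-dependence involves $s+d$ columns, and eigenvalues of lower order do not register it. There are of order $p^d$ transversals. To recover $\beta^\star$, a prior must prefer $S^\star$ to all of them together, even if $d=s+1$.

A design-dependent prior could simply discard the transversals. In the proof of Theorem~\ref{thm:lower} it cannot, because they are in turn true models with competitors of their own.

\section{Posterior convergence properties}
\label{s:results}

\subsection{Setup and assumptions}

For an integer $m\ge0$, the benchmark rate is
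\[ \delta(s^\star,m)=\frac{s^\star\log p}{n\,\ell(2s^\star+m)}. \]
We ask for which $M$ a single posterior concentrates on $\{\|\beta-\beta^\star\|^2\le M\delta(s^\star,m)\}$ at every sparsity level up to some $s$. The general lower bound is proved in the following regime.

\begin{asmp}
\label{asmp:regime}
$s\ge32(m+1)$, $n\ge11s$ and $p\ge\max\{s^4,p_0\}$, where $p_0$ is a sufficiently large constant that depends only on $\alpha$ and $C_\phi$.
\end{asmp}

In this regime $\log p$ and $\log(p/s)$ have the same order.

\subsection{Effective posterior dimension under ECAP}

Theorem~2 of \citet{lybm} bounds the posterior dimension by $\rho s^\star$ for
\[ \rho>\rho_0=\frac{a+1}{a-r\max\{1+\lambda,1,-\lambda\}}, \]
provided that the denominator is positive. As $r$ decreases to zero, $\rho_0$ decreases to $1+1/a$. No smaller constant is possible.

\begin{thm}
\label{thm:ecap}
Fix the ECAP hyperparameters, $\alpha\in(0,1)$, and integers $2\le s<d<(1+1/a)s$. There are $c_0,\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0]$. If $n,p\to\infty$ with $\log p=o(n)$, there are designs and $s$-sparse vectors $\beta^\star$ with
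\[ \frac{\eta^2}{2d}\le\ell(s+d-1)\le\ell(s)\le2\eta^2,\qquad
\min_{j\in S^\star}|\beta_j^\star|^2\ge\frac{c_0\log p}{n\,\ell(s+d-1)^2}, \]
for which the ECAP posterior, with $\phi$ as in \eqref{eq:phi}, satisfies
\[ \E_{\beta^\star}\Pi^n(|S|=d,\ S\not\supseteq S^\star)\to1. \]
\end{thm}

\begin{proof}
See Appendix~\ref{a:ecap}.
\end{proof}

These examples satisfy Assumptions~1--3 of \citet{lybm}. Given $1\le\rho<1+1/a$, take $s$ large and $d>\rho s$. Then the dimension bound $\rho s^\star$ fails. The posterior also omits a true coordinate, so letting $\eta$ be small shows that the estimation rate at order $(\rho+1)s^\star$ cannot hold with a constant that is free of the design. With the value $a=0.05$ used in their computations, this excludes every order below $22s^\star$.

The examples also show that Theorem~4 in the cited version of their paper needs a stronger hypothesis. Its beta-min condition involves only $\ell(s^\star)$ and holds here for small $\eta$, yet selection is inconsistent.

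\subsection{Lower bound under estimation error loss}

The main result applies to all empirical priors at once. The design is chosen first, and the prior may be tailored to it.

\begin{thm}
\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Under Assumption~\ref{asmp:regime}, let $K$ be an integer with $1\le K\le s/\{32(m+1)\}$. There is a design with $\ell(3s)\ge p^{-C_0K}$ such that, for every empirical prior, some $\beta^\star$ with $s/4\le s^\star\le s$ and $\|\beta^\star\|\le p^{C_0K}$ satisfies
\[ \E_{\beta^\star}\Pi^n\Bigl(\|\beta-\beta^\star\|^2\le\frac{K}{800}\,\delta(s^\star,m)\Bigr)\le2e^{-s}+\frac1p . \]
\end{thm}

\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

By the definition of $\ell$, the same bound holds for the smaller event
\begin{equation}
\label{eq:joint}
\bigl\{\|\beta\|_0\le s^\star+m,\quad \|X(\beta-\beta^\star)\|^2\le Ks^\star\log p/800\bigr\}.
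\end{equation}
Hence no empirical prior combines, on all designs, the prediction rate $s^\star\log p$ with a posterior dimension of $\{1+o(1)\}s^\star$.

\subsection{A matching upper bound}

Choose integers $0=k_0<k_1<k_2<\cdots$, the last of which is $p$. Take $\phi=1$ and any $\Omega_S$, and choose $\pi$ so that, on the configurations of full column rank,
\begin{equation}
\label{eq:barrier}
w(S)\propto p^{-18\psi(|S|)},\qquad \psi(k)=k+\sum_{i:\,k_i<k}k_i.
\end{equation}
Each $k_i$ acts as a barrier: noise alone is unlikely to carry the posterior across it.

\begin{thm}
\label{thm:upper}
Let $p\ge3$ and use the prior \eqref{eq:barrier}. For any design, if $X_{S^\star}$ has full column rank and $k_{i-1}<s^\star\le k_i$, then
\begin{equation}
\label{eq:upper}
\E_{\beta^\star}\Pi^n\bigl(|S|>k_i\ \text{ or }\ \|X(\beta-\beta^\star)\|^2>216\,\alpha^{-1}i\,s^\star\log p\bigr)\le6/p.
\end{equation}
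Moreover, the barriers can be chosen from $X$ and $m$ so that, for every $\beta^\star\ne0$ with $\ell(2s^\star+m)>0$,
\[ \E_{\beta^\star}\Pi^n\bigl(\|\beta-\beta^\star\|^2>M\delta(s^\star,m)\bigr)\le\frac6p,\qquad
M=\frac{432}{\alpha}\Bigl[1+\min\Bigl\{\frac{s^\star}{m+1},\,\log_2\frac1{\ell(2s^\star+m)}\Bigr\}\Bigr]. \]
\end{thm}

\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

With barriers at the multiples of $m+1$, \eqref{eq:upper} gives dimension at most $s^\star+m$ and a prediction rate inflated by $1+s^\star/(m+1)$. This matches \eqref{eq:joint}, and it is the same trade-off as in the upper bounds of \citet{acl}. The logarithmic term in $M$ is what adapting to the design adds. For comparison, ECAP at order $2s^\star$ loses a factor proportional to $1/\ell(2s^\star)$ in Theorem~\ref{thm:ecap}.

Let $M(X;s,m)$ be the infimum of those $M$ for which some empirical prior with $\phi=1$ has $\E_{\beta^\star}\Pi^n\{\|\beta-\beta^\star\|^2>M\delta(s^\star,m)\}\le1/2$ whenever $1\le s^\star\le s$.

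\begin{cor}
\label{cor:price}
Under Assumption~\ref{asmp:regime}, with constants that depend only on $\alpha$,
\[ \sup_X M(X;s,m)\asymp\frac{s}{m+1}, \]
and, for every $h\ge C_0$,
\[ \min\Bigl\{\frac s{m+1},\,h\Bigr\}\ \lesssim\ \sup_{X:\,\ell(3s)\ge p^{-h}}M(X;s,m)\ \lesssim\ \min\Bigl\{\frac s{m+1},\,h\log p\Bigr\}. \]
\end{cor}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:lower} with $K$ the integer part of $\min[s/\{32(m+1)\},\,h/C_0]$, taking $h$ large for the first claim.
\end{proof}

So the worst-case price is determined up to constants. Under a constraint on the conditioning, the two bounds can differ by a factor of $\log p$, and we leave that gap open.

\subsection{A prior that pays no price}

The loss in Theorem~\ref{thm:lower} comes from the form \eqref{eq:prior}. Other priors can avoid it.

\begin{thm}
\label{thm:bayes}
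Let $p\ge3$. For every design $X$ and every $L<\infty$ there is a finitely supported prior on $\RR^p$, depending only on $X$ and $L$, whose ordinary posterior satisfies
\[ \E_{\beta^\star}\Pi\bigl(\|\beta\|_0>s^\star\ \text{ or }\ \|X(\beta-\beta^\star)\|^2>400\,s^\star\log p\ \big|\ Y\bigr)\le4/p \]
for all $\beta^\star$ with $0<\|\beta^\star\|\le L$. In particular,
\[ \E_{\beta^\star}\Pi\bigl(\|\beta-\beta^\star\|^2>400\,\delta(s^\star,0)\ \big|\ Y\bigr)\le4/p. \]
\end{thm}

\begin{proof}
See Appendix~\ref{a:bayes}.
\end{proof}

The constants do not involve $L$. Take $m=0$, $K=\lfloor s/32\rfloor$ and $L=p^{C_0K}$. On the design of Theorem~\ref{thm:lower} and the same parameter set, this posterior then beats the worst-case ratio to the benchmark of every empirical prior by a factor of order $s$.

The prior comes from a fixed point argument, and we make no claim about computing it. Our lower bounds, for their part, concern concentration of the posterior itself. They do not address point summaries, or hyperparameters estimated from $Y$.

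\appendix

\section{Technical details}

\subsection{Preliminary lemmas}

We repeatedly use the Chernoff bound
\begin{equation}
\label{eq:chisq}
\prob(\chi_k^2>x)\le2^{k/2}e^{-x/4}.
\end{equation}
Let $J$ be the projection of $\RR^s$ onto the constant vectors. By Cauchy--Schwarz,
\begin{equation}
\label{eq:zero}
\|(\Id-J)v\|^2\ge\|v\|^2/s\quad\text{if $v\in\RR^s$ has a zero coordinate.}
\end{equation}
The first lemma is the standard distance-to-span bound; see \citet{rv} for sharper results.

\begin{lem}
\label{lem:small}
Let $G$ be a $D\times k$ matrix of independent $\N(0,1)$ entries, with $k\le D$. For $0<x\le1$, its smallest singular value is at most $x/\sqrt k$ with probability at most $kx^{D-k+1}$.
\end{lem}

\begin{proof}
A unit vector $v$ has a coordinate with $|v_i|\ge k^{-1/2}$. Also, $\|Gv\|$ is at least $|v_i|$ times the distance from column $i$ to the span of the other columns. That distance is distributed as the length of a standard normal vector in $\RR^{D-k+1}$, so it is at most $x$ with probability at most $x^{D-k+1}$. Take a union bound over $i$.
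\end{proof}

The second lemma builds the chain.

\begin{lem}
\label{lem:design}
Under the conditions of Theorem~\ref{thm:lower}, there exist
\begin{itemize}
\item an $11s\times p$ matrix $U$ with unit columns,
\item a partition $I_1,\ldots,I_{K+1}$ of $\{1,\ldots,p\}$ with $|I_j|\ge p/s$ for $j\le K$ and $|I_{K+1}|=s$,
\item integers $s_1,\ldots,s_K\in[s/4,s/2]$ and $s_{K+1}=s$,
\end{itemize}
with the properties below. We write $\nu(k)=\min\{\|Uz\|:\|z\|=1,\|z\|_0\le k\}$ and $\cA_j=\{S:|S\cap I_j|\ge s_j\}$, and the constants in $O(K)$ are absolute.
\begin{enumerate}
\item[(i)] For each $j\le K$, at least half of the $s_j$-subsets $T$ of $I_j$ are the support of a vector $z=z(T)$ such that
\[ \min_{l\in T}|z_l|\ge\frac{p}{\nu(2s_j+m)},\qquad p\|Uz\|\le\|z\|\le p^{O(K)}, \]
and $\dist(Uz,\spn\,U_S)\le1$ for every $S\in\cA_{j+1}$.
\item[(ii)] Let $z^\dagger=s^{-1/2}\one_{I_{K+1}}$ and $\tau=\|Uz^\dagger\|$. Then $p^{-O(K)}\le\tau\le p^{-2}$ and $\nu(3s)\ge\tau/2$. If $\|z-z^\dagger\|\le1/2$ and $z$ vanishes at some index in $I_{K+1}$, then $\|Uz\|\ge1/(3\sqrt s)$.
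\end{enumerate}
\end{lem}

\begin{proof}
Write $x\preceq x'$ if $x\le p^{C}x'$ for an absolute constant $C$. None of these constants depends on the constant $C_1$ introduced in Step~2.

\medskip
\emph{Step 1: generic matrices.} Put $\Delta=\lfloor s/(32K)\rfloor$, so that $\Delta\ge m+1$ and $\Delta\ge s/(64K)$. Define
\[ d_j=\lceil s/4\rceil+4(j-1)\Delta\quad(j\le K+1),\qquad
s_j=d_j+\Delta,\quad q_j=d_j+d_{j+1}-\Delta\quad(j\le K). \]
Then $s_j\le d_{K+1}\le s/2$, the $q_j$ increase, and $2s_j+m\le q_j<s$. Choose any partition with the stated block sizes, and write $v_j$ for the restriction of $v\in\RR^p$ to $I_j$.

For $j\le K$, let $A_j$, $B_j$ and $F_j$ have columns indexed by $I_j$, and $d_j$, $d_{j+1}$ and $6s$ rows respectively. Let $\Gamma$ have $4s$ rows and $d_1+\cdots+d_K$ columns. All entries are independent $\N(0,1)$. Identify $\RR^{d_{K+1}}$ isometrically with a subspace of $\one^\perp\subset\RR^s$, and set $A_{K+1}=\Id-J$. Put $\gamma=p^{-128K}$, so that $\gamma^\Delta\le p^{-2s}$. For large $p$, the following hold together with positive probability.

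\begin{enumerate}
\item[(a)] For $j\le K$, $u\in\RR^{I_j}$ and $u'\in\RR^{I_{j+1}}$ with $\|u\|_0+\|u'\|_0\le q_j$,
\[ \gamma\|u\|\preceq\|A_ju\|+\|B_ju+A_{j+1}u'\|. \]
\item[(b)] For $j\le K+1$, every $s_j$-subset $T$ of $I_j$ and every $b\in\RR^{d_j}$, there is $u$ supported in $T$ with $A_ju=b$ and $\|u\|\preceq\|b\|/\gamma$. For $j=K+1$ we take $u=b$.
\item[(c)] $\|u\|\preceq\|(F_1,\ldots,F_K)u\|$ whenever $\|u\|_0\le3s$.
\item[(d)] For $|T|\le s$, consider the columns of $A_1,\ldots,A_K,B_1,\ldots,B_{K-1}$ indexed by $T$, each placed in its own summand of $\RR^{d_1}\oplus\cdots\oplus\RR^{d_K}$. Every $y$ in their span has $\|y\|\preceq\|\Gamma y\|$.
\item[(e)] All entries are at most $p$ in absolute value, and all columns of the $A_j$ have length at least $1/p$.
\item[(f)] For each $j\le K$, at least half of the $s_j$-subsets $T$ of $I_j$ are the support of a unit vector $v$ with $A_jv=0$ and $\min_{l\in T}|v_l|\ge1/p$.
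\end{enumerate}

For (a), fix the two supports and condition on $A_{j+1}$. Project the selected columns of $A_{j+1}$ onto $\RR^{d_{j+1}}$, which changes them only if $j=K$, and let $V$ be the span of the results. The right side of (a) is at least the distance from $(A_ju,B_ju)$ to $\{0\}\oplus V$. This distance equals $\|Gu\|$ for a standard Gaussian matrix $G$ with at least $d_j+d_{j+1}-q_j=\Delta$ more rows than columns. By Lemma~\ref{lem:small} with $x=\gamma$ and a union bound, (a) fails with probability at most $Ksp^sp^{-2s}$. The same bound covers (b) for $j\le K$, by applying the lemma to the transpose of the $d_j\times(d_j+\Delta)$ submatrix of $A_j$.

For (c) and (d), use the lemma with $x=p^{-2}$. In (c) there are at most $p^{3s}$ submatrices, each of size $6s\times3s$. In (d) it suffices to consider at most $p^s$ subspaces, each independent of $\Gamma$ and of dimension at most $2s$. Property (e) follows from normal tail and density bounds.

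For (f), a uniformly random unit vector in the kernel of the submatrix of $A_j$ indexed by $T$ is, unconditionally, uniform on the sphere of $\RR^T$. It has a coordinate smaller than $1/p$ in absolute value with probability at most $s^{3/2}/p$. By Markov's inequality, (f) fails with probability at most $2Ks^{3/2}/p$, which is small because $p\ge s^4$.

Fix matrices that satisfy (a)--(f). By (e), all their operator norms are $\preceq1$.

\medskip
\emph{Step 2: the design.} Let $t=p^{-C_1}$ for a sufficiently large absolute constant $C_1$, and set
\[ c_j=\gamma t^j\quad(0\le j\le K),\qquad \eta=\gamma c_K,\qquad \tilde\tau=\eta c_Kt. \]
For $v\in\RR^p$, let $y_1=A_1v_1$ and $y_j=A_jv_j+\eta B_{j-1}v_{j-1}$ for $2\le j\le K+1$. Define
\[ \tilde Uv=\Bigl(\Gamma(y_1,\ldots,y_K),\ \ y_{K+1}+\tilde\tau Jv_{K+1},\ \ \eta\sum_{j\le K}c_jF_jv_j\Bigr)\in\RR^{4s}\oplus\RR^s\oplus\RR^{6s}. \]
The two terms of the middle component are orthogonal. Let $N$ be the diagonal matrix of column lengths of $\tilde U$, and put $U=\tilde UN^{-1}$. By (d) and (e), $1\preceq N_{ll}\preceq1$. On $I_{K+1}$ the $N_{ll}$ have a common value $N_\dagger\in[1/2,1]$.

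\medskip
\emph{Step 3: sparse singular values.} We claim that
\begin{equation}
\label{eq:nu}
\eta c_{j-1}\preceq\nu(q_j),\qquad j\le K.
\end{equation}
Let $v$ be a unit vector with $\|v\|_0\le q_j$, and put $x=\|\tilde Uv\|$. By (d) and orthogonality, $\|y_i\|\preceq x$ for all $i$. Hence $\|A_iv_i\|\preceq x+\eta$ for all $i$. There are three ranges of $i$.
\begin{itemize}
\item For $i<j$, (c) gives $\|v_i\|\preceq x/(\eta c_i)\le x/(\eta c_{j-1})$.
\item For $j\le i\le K$, apply (a) with $u=v_i$ and $u'=v_{i+1}/\eta$, which is allowed since $q_j\le q_i$. This gives $\gamma\|v_i\|\preceq\|A_iv_i\|+\|y_{i+1}\|/\eta\preceq\eta+x/\eta$.
\item Since $q_j<s$, \eqref{eq:zero} gives $\|v_{K+1}\|\preceq x+\eta$.
\end{itemize}
Sum these bounds, using $c_{j-1}\le\gamma$ and $\eta/\gamma\le t$, to get $1\preceq x/(\eta c_{j-1})+t$. For large $C_1$ the last term can be absorbed. Rescaling by $N$ gives \eqref{eq:nu}.

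\medskip
\emph{Step 4: proof of (i).} Take $T$ and $v$ from (f), and let $S\in\cA_{j+1}$. By (b), there is $u$ supported in $S\cap I_{j+1}$ with $A_{j+1}u=B_jv$ and $\|u\|\preceq1/\gamma$. If $j=K$, then also $Ju=0$. For the vector $v-\eta u$, all the $y_i$ vanish, except $y_{j+2}=-\eta^2B_{j+1}u$ when $j<K$. Therefore
\[ \|\tilde U(v-\eta u)\|\preceq\eta c_j+\eta^2/\gamma\le2\eta c_j. \]
So $\dist(\tilde Uv,\spn\,U_S)\le p^{C_2}\eta c_j$ for an absolute constant $C_2$. Put $z=Nv/(p^{C_2}\eta c_j)$. Then the distance bound in (i) holds, and $\|z\|\le p^{O(K)}$. By (f) and \eqref{eq:nu},
\[ 1/t=c_{j-1}/c_j\preceq\nu(q_j)\min_{l\in T}|z_l|\le\nu(2s_j+m)\min_{l\in T}|z_l|. \]
Since $A_jv=0$, we also have $\|Uz\|\preceq\eta\|z\|\le t\|z\|$. For large $C_1$, these two bounds give the remaining claims of (i).

\medskip
\emph{Step 5: proof of (ii).} We have $\tau=\tilde\tau/N_\dagger$ and $\tilde\tau=\gamma^3t^{2K+1}$, which gives the bounds on $\tau$. For any $z$, the middle component of $Uz$ is the orthogonal sum of
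\begin{equation}
\label{eq:middle}
N_\dagger^{-1}(\Id-J)z_{K+1}+\eta B_K(N^{-1}z)_K\qquad\text{and}\qquad\tau Jz_{K+1}.
\end{equation}
Suppose that $z$ is a unit vector with $\|z\|_0\le3s$ and $\|Uz\|\le\tau$. By (c), $\|z_j\|\preceq\tau/(\eta c_K)\le2t$ for $j\le K$. By \eqref{eq:middle}, $\|(\Id-J)z_{K+1}\|\preceq\tau+\eta\preceq t$. For large $C_1$ this forces $\|Jz_{K+1}\|\ge1/2$, and so $\|Uz\|\ge\tau/2$. Hence $\nu(3s)\ge\tau/2$.

Finally, if $\|z-z^\dagger\|\le1/2$, then $\|z_{K+1}\|\ge1/2$ and $\|z\|\le3/2$. If $z_{K+1}$ also has a zero coordinate, then \eqref{eq:zero} and \eqref{eq:middle} give $\|Uz\|\ge1/(2\sqrt s)-p^C\eta\ge1/(3\sqrt s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ecap}}
\label{a:ecap}

Use the columns \eqref{eq:example}, with $\eta\le1/2$. Since $\log p=o(n)$, the $f_l$ can be chosen with pairwise inner products that tend to zero uniformly; independent uniform unit vectors have this property with probability tending to one. For large $n$, the Gram matrix of any $s+d$ of them then has eigenvalues in $[1/2,2]$.

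Split $v\in\RR^p$ into its first $s$ coordinates $v'$ and the rest $v''$, and put $\bar v=s^{-1/2}\sum_{i\le s}v_i$. If $\|v\|_0<s+d$, then
\[ \Bigl\|\sum_lv_lx_l\Bigr\|^2\ge\|(\Id-J)v'\|^2+\sum_{b=1}^d\Bigl(\frac{\eta\bar v}{\sqrt d}+\sum_{l\text{ in group }b}v_l\Bigr)^2+\frac{\eta^2}2\|v''\|^2. \]
Either $v'$ has a zero coordinate, and \eqref{eq:zero} applies, or $v$ vanishes on a whole group, and the middle sum is at least $\eta^2\bar v^2/d=\eta^2\|Jv'\|^2/d$. In both cases the right side is at least $\eta^2\|v\|^2/d$. The squared column lengths lie in $[1/2,2]$, so $\ell(s+d-1)\ge\eta^2/(2d)$ after rescaling. The identity $s^{-1/2}\sum_{i\le s}x_i=\eta y$ gives $\ell(s)\le2\eta^2$.

Let $\zeta=\frac13\min\{a,(a+1)s-ad\}$, which is positive. Take $\beta^\star$ constant on $S^\star=\{1,\ldots,s\}$, with $X\beta^\star=\eta^{-1}(\zeta\log p)^{1/2}y$. Its nonzero coordinates satisfy
\[ |\beta^\star_j|^2\ge\frac{\zeta\log p}{2sn\eta^4}\ge\frac{\zeta\log p}{8sd^2n\,\ell(s+d-1)^2}, \]
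which defines $c_0$. Put $b_S=(\Id-P_S)X\beta^\star$ and
\[ \Lambda_S=e^{\frac\alpha2(\|Z\|^2-\|Y-P_SY\|^2)}=e^{\frac\alpha2\|P_SZ\|^2-\alpha\langle b_S,Z\rangle-\frac\alpha2\|b_S\|^2}. \]
Then $\pi^n(S)\propto w(S)\chi_S\Lambda_S$, and
\[ \E\Lambda_S=(1-\alpha)^{-|S|/2}e^{-\alpha(1-\alpha)\|b_S\|^2/2}. \]
For $|S|=k\le d$, the eigenvalues of $G_S/n$ lie in the fixed interval $[\eta^2/(2d),d]$. So the cap on $\kappa(S)$ is eventually inactive, the determinant weights of such configurations of equal size are comparable, and $\Sigma_S$ is bounded. It follows that $w(S)\asymp p^{-(a+1)k}$ for $k\le d$, with constants free of $n$ and $p$.

\emph{Denominator.} The transversals have total weight of order $p^{-ad}$, and each has $\|b_S\|^2\le2\zeta\log p$. Let $\bar b$ be the $w$-weighted average of their $b_S$. By Jensen's inequality, their contribution to $\sum_Sw(S)\Lambda_S$ is at least a constant times $p^{-ad-\zeta}e^{-\alpha\langle\bar b,Z\rangle}$, and $\langle\bar b,Z\rangle=O_{\prob}(\sqrt{\log p})$. Next, $\|Y\|=O_{\prob}(\sqrt n)$ and $n\|\beta^\star\|\asymp\sqrt{n\log p}$, so \eqref{eq:phi} gives $(1-\phi)\|Y\|\to0$ in probability. Hence $\sum_Sw(S)\chi_S\Lambda_S\ge p^{-ad-2\zeta}$ with probability tending to one.

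\emph{Numerator.} We bound $\sum w(S)\E\Lambda_S$ over three classes, using $w\le\pi$.
\begin{itemize}
\item The configurations with $|S|>d$ contribute $O(p^{-a(d+1)})$, by the form of the size prior.
\item Those with $S\supseteq S^\star$ and $|S|\le d$ contribute $O(\sum_{k=s}^dp^{k-s}p^{-(a+1)k})=O(p^{-(a+1)s})$.
\item If $S\not\supseteq S^\star$ and $|S|<d$, then
\[ \|b_S\|^2\ge n\ell(s+d-1)\min_{j\in S^\star}|\beta_j^\star|^2\ge\zeta\log p/(4sd\eta^2). \]
For small enough $\eta_0$, these contribute $O(p^{-a(d+1)})$.
\end{itemize}
All three are $O(p^{-ad-3\zeta})$. Together the classes cover the complement of $\{|S|=d,\ S\not\supseteq S^\star\}$, so Markov's inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{a:lower}

Let $X$ be $\sqrt n\,U$, with $U$ from Lemma~\ref{lem:design}, followed by $n-11s$ rows of zeros. Then $\ell(k)=\nu(k)^2$, and so $\ell(3s)\ge p^{-O(K)}$. The zero rows do not affect the posterior, so we regard $Y$ and $Z$ as vectors in $\RR^{11s}$. We use the coordinates $z=\sqrt n\beta$ and $z^\star=\sqrt n\beta^\star$. Since $s^\star\le s$, the event in the theorem is contained in
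\[ \mathcal G=\Bigl\{\|z-z^\star\|^2\le\frac{Ks\log p}{800\,\nu(2s^\star+m)^2}\Bigr\}. \]

By \eqref{eq:chisq}, the event $\mathcal E=\{\|Z\|^2\le25s\}$ has probability at least $1-e^{-s}$. Both choices of $z^\star$ below satisfy $p\le\|z^\star\|\le p^{O(K)}$ and $\|Uz^\star\|\le\|z^\star\|/p$. So on $\mathcal E$, condition \eqref{eq:phi} gives $(1-\phi)\|Y\|\le6C_\phi s/p\le1$, and every $\chi_S$ is at least $1/2$.

Fix an empirical prior. Normalize $w$ to have total mass one, and put $W_j=w(\cA_j)$. There are two cases.

\subsubsection*{Case 1: $W_{j+1}>p^{-s/24}W_j$ for some $j\le K$}

A configuration of positive weight has at most $11s$ elements, so it contains at most $\binom{11s}{s_j}$ of the $s_j$-subsets of $I_j$. If it contains one, it belongs to $\cA_j$. Average over the sets in Lemma~\ref{lem:design}(i). One of them, $T$, satisfies
\[ w\{S:S\supseteq T\}\le2W_j\binom{11s}{s_j}\Big/\binom{|I_j|}{s_j}\le2W_j\Bigl(\frac{11s^2}p\Bigr)^{s_j}\le2W_j\,p^{-s/12}. \]
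The last step uses $s_j\ge s/4$ and $11s^2/p\le p^{-1/3}$.

Take $z^\star=z(T)$. On $\mathcal E$, every $S\in\cA_{j+1}$ has $\|Y-P_SY\|\le1+5\sqrt s\le6\sqrt s$. By \eqref{eq:post},
\[ \Pi^n(S\supseteq T)\le\frac{2W_jp^{-s/12}}{\frac12W_{j+1}e^{-18s}}\le4p^{-s/24}e^{18s}\le e^{-s} \]
for $p\ge p_0$. If $S\not\supseteq T$, then $\|z-z^\star\|\ge p/\nu(2s_j+m)$, and so $z\notin\mathcal G$. Hence $\E_{\beta^\star}\Pi^n(\mathcal G)\le2e^{-s}$.

\subsubsection*{Case 2: $W_{j+1}\le p^{-s/24}W_j$ for all $j\le K$}

Now $W_{K+1}\le p^{-Ks/24}$. Put $H=Ks\log p/48$ and take $z^\star=\tau^{-1}\sqrt H\,z^\dagger$, so that $s^\star=s$ and $\|Uz^\star\|^2=H$. On $\mathcal E$, every $S$ has $\frac12\|Y-P_SY\|^2\le\frac12\|Y\|^2\le H+25s$. By \eqref{eq:post},
\[ \Pi^n(S\supseteq I_{K+1})\le2W_{K+1}e^{H+25s}\le2p^{-Ks/48}e^{25s}\le e^{-s}. \]
Since $\nu(2s+m)\ge\tau/2$, every $z\in\mathcal G$ has $\|z-z^\star\|\le\|z^\star\|/2$. If also $S\not\supseteq I_{K+1}$, then Lemma~\ref{lem:design}(ii), applied to $z/\|z^\star\|$, gives
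\[ \|Uz\|^2\ge\|z^\star\|^2/(9s)\ge Hp^4/(9s). \]
By \eqref{eq:cond}, $\E_{\beta^\star}\int\|Uz\|^2\,d\Pi^n\le H+11s+11s/\alpha$. By Markov's inequality, the last event therefore has expected posterior probability at most $1/p$ for $p\ge p_0$. Hence $\E_{\beta^\star}\Pi^n(\mathcal G)\le2e^{-s}+1/p$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{a:upper}

\subsubsection*{Part 1: arbitrary barriers}

By \eqref{eq:chisq} and a union bound, with probability at least $1-2/p$ we have $\|P_TZ\|^2\le8|T|\log p$ for all $T$. Work on this event. Let $|S|=k$ and $R_S=P_SY-X\beta^\star$, which lies in the span of $X_{S\cup S^\star}$. Then
\[ \|Z\|^2-\|Y-P_SY\|^2=2\langle Z,R_S\rangle-\|R_S\|^2\le16(k+s^\star)\log p-\tfrac12\|R_S\|^2. \]
Compare $S$ with $S^\star$, for which $\|Y-P_{S^\star}Y\|\le\|Z\|$. This gives
\begin{equation}
\label{eq:ratio}
\pi^n(S)\le p^{18\{\psi(s^\star)-\psi(k)\}+8(k+s^\star)}\,e^{-\alpha\|R_S\|^2/4}.
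\end{equation}
If $k>k_i$, then $\psi(k)-\psi(s^\star)\ge k-s^\star+k_i\ge k$, and so $\pi^n(S)\le p^{-2k}$. Summing gives $\Pi^n(|S|>k_i)\le2/p$.

Given $S$, we have $X(\beta-\beta^\star)=R_S+\xi$, where $\xi$ is centered normal with covariance at most $P_S/\alpha$. So the conditional expectation of $e^{\alpha\|X(\beta-\beta^\star)\|^2/8}$ is at most $2^{k/2}e^{\alpha\|R_S\|^2/4}$. Since $\psi(s^\star)\le is^\star$ and $\psi(k)\ge k$, \eqref{eq:ratio} yields
\[ \int e^{\alpha\|X(\beta-\beta^\star)\|^2/8}\,d\Pi^n\le p^{26is^\star}\sum_{k\ge0}2^{k/2}p^{-9k}\le2p^{26is^\star}. \]
By Markov's inequality, the second event in \eqref{eq:upper} has posterior probability at most $2/p$. This proves \eqref{eq:upper}.

\subsubsection*{Part 2: barriers adapted to the design}

Given $k_{i-1}<p$, let $k_i$ be the largest $k\le p$ such that
\begin{equation}
\label{eq:greedy}
\ell(s+k)\ge\tfrac12\ell(2s+m)\quad\text{for all integers }s\in(k_{i-1},k].
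\end{equation}
The value $k=\min\{k_{i-1}+m+1,p\}$ qualifies, because then $s+k\le2s+m$. If $k_i<p$, then \eqref{eq:greedy} fails at $k_i+1$, and monotonicity of $\ell$ gives
\[ \ell(2k_i+2+m)<\tfrac12\,\ell(2k_{i-1}+2+m). \]
Now let $k_{i-1}<s^\star\le k_i$. These two facts, with $\ell\le1$, show that $(i-1)(m+1)\le s^\star$ and $\ell(2s^\star+m)\le2^{-(i-1)}$. Hence $432\,i/\alpha\le M$. Outside the event in \eqref{eq:upper}, \eqref{eq:greedy} gives
\[ \|\beta-\beta^\star\|^2\le\frac{216\,i\,s^\star\log p}{\alpha\,n\,\ell(s^\star+k_i)}\le\frac{432\,i}{\alpha}\,\delta(s^\star,m), \]
which proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:bayes}}
\label{a:bayes}

The proof combines two known ideas. First, under the prior, the truth and a posterior draw are exchangeable, so on average the draw is nearly as accurate as any estimator; see \citet{ch} and \citet{jkdp}. Second, as with least favorable priors, an average bound becomes uniform if the prior sits on the worst parameter values.

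For $1\le k\le p$, let $\Theta_k=\{b:\|b\|_0\le k,\ \|b\|\le L\}$. Let $\mathcal N_k\subset\Theta_k$ be a finite $(1/p)$-net for the distance $\|X(b-b')\|$. Given distributions $\mu_k$ on the $\mathcal N_k$, draw a label $k$ with probability $\omega_k\propto p^{-k}$, and then a vector from $\mu_k$. Write $\Pi_\mu(\cdot\mid Y)$ for the resulting posterior of the labeled vector $(j,\beta)$. For $b\in\mathcal N_k$, put
\[ r_k(b,\mu)=\E_b\,\Pi_\mu\bigl(j>k\ \text{ or }\ \|X(\beta-b)\|^2>320k\log p\ \big|\ Y\bigr). \]

This is continuous in $\mu=(\mu_1,\ldots,\mu_p)$, by dominated convergence. Map $\mu$ to the set of all $\mu'$ such that each $\mu'_k$ is supported on the maximizers of $r_k(\cdot,\mu)$. This correspondence on a product of simplices has nonempty convex values and a closed graph, so it has a fixed point \citep{kakutani}. We use this $\mu$ as the prior. For every $k$,
\[ \max_{b\in\mathcal N_k}r_k(b,\mu)=\sum_b\mu_k(b)\,r_k(b,\mu)=:\bar r_k. \]

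Let $\hat\theta_k$ be the fitted vector of best subset selection with $k$ variables. If $Y=Xb+Z$ with $b\in\Theta_k$, the least squares inequality gives $\|\hat\theta_k-Xb\|\le2\max_{|T|\le2k}\|P_TZ\|$. By \eqref{eq:chisq},
\begin{equation}
\label{eq:bss}
\prob_b(\|\hat\theta_k-Xb\|^2>80k\log p)\le p^{2k}2^kp^{-5k}\le p^{-2k}.
\end{equation}

Draw $(j_0,\beta_0)$ from the prior, then $Y$ given $\beta_0$, then $(j,\beta)$ from the posterior. The triples $(j_0,\beta_0,Y)$ and $(j,\beta,Y)$ have the same law. If $\|X(\beta-\beta_0)\|^2>320k\log p$, then at least one of $X\beta$ and $X\beta_0$ is at squared distance more than $80k\log p$ from $\hat\theta_k$. By \eqref{eq:bss},
\begin{align*}
\omega_k\bar r_k&\le\prob(j>k)+\prob\bigl(j_0\le k,\ j\le k,\ \|X(\beta-\beta_0)\|^2>320k\log p\bigr)\\
&\le\sum_{i>k}\omega_i+2p^{-2k}.
\end{align*}
Now $\sum_{i>k}\omega_i\le\omega_k/(p-1)$ and $\omega_k\ge(p-1)p^{-k}$. Therefore $\bar r_k\le(1+2/p)/(p-1)\le3/p$.

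Finally, given $\beta^\star$, choose $b\in\mathcal N_{s^\star}$ with $\|X(b-\beta^\star)\|\le1/p$. The laws of $Y$ under $b$ and $\beta^\star$ differ by at most $1/p$ in total variation. A draw with $j\le s^\star$ and $\|X(\beta-b)\|^2\le320s^\star\log p$ has $\|\beta\|_0\le s^\star$ and $\|X(\beta-\beta^\star)\|^2\le400s^\star\log p$. This proves the first claim. The second follows because $\beta-\beta^\star$ is then $2s^\star$-sparse. \qed

\begin{thebibliography}{99}

\bibitem[Arias-Castro and Lounici(2014)]{acl}
Arias-Castro, E. and Lounici, K. (2014). Estimation and variable selection with exponential weights. \emph{Electron. J. Stat.}, 8:328--354. Preprint version, arXiv:1208.2635.

\bibitem[Castillo et~al.(2015)]{csv}
Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43:1986--2018.

\bibitem[Castillo and van der Vaart(2012)]{cv}
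Castillo, I. and van der Vaart, A. (2012). Needles and straw in a haystack: posterior concentration for possibly sparse sequences. \emph{Ann. Statist.}, 40:2069--2101.

\bibitem[Cover and Hart(1967)]{ch}
Cover, T. and Hart, P. (1967). Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13:21--27.

\bibitem[Gao et~al.(2020)]{gvz}
Gao, C., van der Vaart, A., and Zhou, H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.}, 48:2848--2878.

\bibitem[George(2010)]{george}
George, E. (2010). Dilution priors: compensating for model space redundancy. \emph{IMS Collections}, 6:158--165.

\bibitem[Hoffmann et~al.(2015)]{hrs}
Hoffmann, M., Rousseau, J., and Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. \emph{Ann. Statist.}, 43:2259--2295.

\bibitem[Jalal et~al.(2021)]{jkdp}
Jalal, A., Karmalkar, S., Dimakis, A., and Price, E. (2021). Instance-optimal compressed sensing via posterior sampling. In \emph{Proceedings of the 38th International Conference on Machine Learning}.

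\bibitem[Kakutani(1941)]{kakutani}
Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \emph{Duke Math. J.}, 8:457--459.

\bibitem[Liu et~al.(2018)]{lybm}
Liu, C., Yang, Y., Bondell, H., and Martin, R. (2018). Bayesian inference in high-dimensional linear models using an empirical correlation-adaptive prior. arXiv:1810.00739, version of October 2018.

\bibitem[Martin et~al.(2017)]{mmw}
Martin, R., Mess, R., and Walker, S. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. \emph{Bernoulli}, 23:1822--1847.

\bibitem[Raskutti et~al.(2011)]{rwy}
Raskutti, G., Wainwright, M., and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory}, 57:6976--6994.

\bibitem[Rudelson and Vershynin(2009)]{rv}
Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.}, 62:1707--1739.

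\bibitem[Verzelen(2012)]{verzelen}
Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Stat.}, 6:38--90.

\end{thebibliography}

\end{document}
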